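\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\FQS}{\mathit{FQS}}
\newcommand{\join}{\veebar_{\W}}
\newcommand{\geW}{\succeq_{\W}}

\begin{document}

\begin{center}
{\LARGE Restabilization beyond the law of aggregate demand: what a worker needs to know\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small Abstract: In a many-to-one market with substitutable and $q$-separable preferences, a worker's job after restabilization depends on the initial matching only through her own initial job. We determine how much of this survives under substitutability alone. Suppose that the market has at most $p$ acceptable pairs, and that the firms' largest violations of the law of aggregate demand add up to at most $d$ workers. We ask for the shortest public signal that lets every worker deduce her final job from her initial one. Its worst-case length is $\log_2 p+O(1)$ bits for $d=1$, and $\Theta(d\log^2(ep/d))$ bits for $2\le d\le p$. Thus the number of signals jumps from linear to quasi-polynomial at $d=2$. The upper bounds come from an extension of the known closed formula for the outcome. The lower bounds hold after a single retirement, in markets where all firms but one have a single position; for $d\geq2$ they use the recent optimal counterexamples to the Alon--Saks--Seymour conjecture. We also show that, for fixed $d$, new firms with $r$ acceptable pairs have $O(r^d)$ possible outcomes, and that this order is attained.}

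\medskip

{\small Keywords: Stable matchings, Restabilization, Law of aggregate demand, Lower bounds.}

\medskip

{\small Subject Classification: C78, D83, J63}

\section{Introduction}

This paper asks how far the closed-form description of restabilization in many-to-one markets can be extended. When workers retire or firms enter, a stable matching turns into a firm quasi-stable matching $\mu$. Vacancy chains then lead to a stable matching $\SO(\mu)$ of the new market. For substitutable and $q$-separable preferences, Mill\'an (2022, Theorem 16) proves that
\begin{equation}\label{formula}
\SO(\mu)=\mu\join\mu_\F ,
\end{equation}
that is, each worker gets the better of her initial job and her job in the firm-optimal stable matching $\mu_\F$. She derives two consequences. A worker's final job does not depend on the initial jobs of the others (Corollary 17), and the workforce of a new firm does not depend on the original stable matching (Lemma 20). We keep substitutability, drop $q$-separability, and find the worst-case rate at which these three conclusions deteriorate.

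\medskip

Blum et al.\ (1997) analyze restabilization in one-to-one markets, where formula (\ref{formula}) originates. Cantala (2004) introduces the Set Offering (SO) Algorithm for firms with several positions. Cantala (2011) and Wu and Roth (2018) obtain lattice-theoretic descriptions of the outcome under responsive preferences.

\medskip

Bonifacio et al.\ (2022, 2024) prove versions of (\ref{formula}) in related models, including one with contracts, under the law of aggregate demand. This condition, studied by Alkan (2002) and Hatfield and Milgrom (2005), says that an agent never chooses fewer partners from a larger set. Yang (2023) shows that under the same condition new firms obtain their optimal stable outcomes in many-to-many markets with contracts. Without it, Bonifacio et al.\ (2024) give an example in which their formula fails, and En and Faenza (2025) show that every finite lattice is a lattice of stable matchings. These results distinguish markets that obey the law from markets that do not. We know of no earlier bound on the outcome of restabilization in terms of the size of the violation.

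\medskip

We define the \emph{defect} of a firm as the largest amount by which its number of hires can fall when its pool of candidates grows. The defect of a market is the sum over its firms. We relax (\ref{formula}) in two ways. First, we replace $\mu_\F$ by a fixed list of \emph{reference matchings}, not necessarily stable, and require that for each $\mu$ we have $\SO(\mu)=\mu\join\nu$ for some $\nu$ on the list. Second, and more permissively, we allow any \emph{public signal} from which each worker, knowing the market and her own initial job, can deduce her final job. For substitutable markets with at most $p$ acceptable pairs and defect at most $d$, the worst cases are as follows (Theorems \ref{upper} and \ref{lower}; logarithms are to base $2$).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Defect & Reference matchings & Bits of public signal\\
\hline
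$d=0$ (known) & $1$ & $0$\\
$d=1$ & $\Theta(p)$ & $\log p+O(1)$\\
$d=2$ & $p^{\Theta(\log p)}$ & $\Theta(\log^2p)$\\
$2\le d\le p$ & $2^{\Theta(d\log^2(ep/d))}$ & $\Theta(d\log^2(ep/d))$\\
\hline
\end{tabular}
\end{center}

So a formula with linearly many cases survives a defect of one. A single firm with defect two can rule out every formula with polynomially many cases, whatever rule a worker applies to her initial job within each case. Yet no fixed defect forces exponentially many cases. New firms behave more simply. If they belong to $r$ acceptable pairs and $1\le d\le r$, they have at most $(2er/d)^d$ possible outcomes, however large the rest of the market is. When $d$ divides $r$ they can have $(r/d)^d$ (Theorems \ref{newupper} and \ref{newlower}).

\medskip

Our proofs use tools from three sources. The monotone operator of Section 3 is a form of those of Adachi (2000), Fleiner (2003) and Hatfield and Milgrom (2005). Alon et al.\ (2021), working in learning theory, show how to extend a class of partial functions by few total functions, and they obtain lower bounds for that problem from partitions of graphs into bicliques. We use both ideas. Finally, the graphs we need are counterexamples to the Alon--Saks--Seymour conjecture. These were found by Huang and Sudakov (2012), strengthened by G\"o\"os (2015) and Balodis et al.\ (2021), and made optimal by Pabbaraju (2026). Our main steps are to show that the defect bounds the dimension of the partial functions generated by restabilization, that the order of offers gives a linear bound when the defect is one, and that a firm with defect two can encode any biclique partition.

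\medskip

Section 2 presents the model and the results that we quote. Section 3 proves the technical lemmas on firm quasi-stable matchings. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 relates the original stable matching to the outcome of the new firms.

\section{Preliminaries}

A \emph{market} $M=(\F,\W,\mathcal P)$ consists of finite disjoint sets of firms and workers, together with their preferences. Worker $w$ has a strict preference $P(w)$ over $\F\cup\{\emptyset\}$, with weak version $R(w)$. Firm $f$ has a strict preference $P(f)$ over the subsets of $\W$, and $\Ch_f(S)$ is its most preferred subset of $S$. Such a choice is \emph{consistent}: if $\Ch_f(T)\subseteq S\subseteq T$, then $\Ch_f(S)=\Ch_f(T)$.

A \emph{matching} $\mu$ assigns to each worker $w$ an element $\mu(w)$ of $\F\cup\{\emptyset\}$. We write $\mu(f)$ for the set of workers assigned to $f$, and identify $\mu$ with its set of matched pairs $(f,w)$. It is \emph{individually rational} if $\mu(w)R(w)\emptyset$ for all $w$ and $\Ch_f(\mu(f))=\mu(f)$ for all $f$. A pair $(f,w)$ \emph{blocks} $\mu$ if $fP(w)\mu(w)$ and $w\in\Ch_f(\mu(f)\cup\{w\})$. A matching is \emph{stable} if it is individually rational and no pair blocks it.

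We write $\mu\geW\nu$ if $\mu(w)R(w)\nu(w)$ for all $w$. The matching $\mu\join\nu$ gives each worker the better of $\mu(w)$ and $\nu(w)$.

\begin{definition}
Firm $f$ has \textbf{substitutable} preferences if $\Ch_f(T)\cap S\subseteq\Ch_f(S)$ whenever $S\subseteq T\subseteq\W$.
\end{definition}

\emph{All firms in this paper have substitutable preferences.} There is then a firm-optimal stable matching $\mu_\F$, and it is the least stable matching under $\geW$ (Kelso and Crawford 1982; Roth 1984).

\begin{definition}
The \textbf{defect} of firm $f$ and the defect of market $M$ are
\[
\delta_f=\max_{S\subseteq T\subseteq\W}\bigl(|\Ch_f(S)|-|\Ch_f(T)|\bigr),\qquad \delta(M)=\sum_{f\in\F}\delta_f .
\]
\end{definition}

Thus $\delta_f\geq0$, with equality exactly when $f$ obeys the law of aggregate demand. A substitutable and $q_f$-separable firm hires $q_f$ of its acceptable candidates, or all of them if there are fewer. Hence the markets of Mill\'an (2022) have defect zero.

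A pair $(f,w)$ is \emph{acceptable} if $fP(w)\emptyset$ and $\Ch_f(\{w\})=\{w\}$. Let $E$ be the set of acceptable pairs. It contains every individually rational matching. For $A\subseteq E$, put $A_f=\{w:(f,w)\in A\}$ and
\[
\Ch_\F(A)=\{(f,w):w\in\Ch_f(A_f)\}.
\]
Let $\Ch_\W(A)$ be the matching that gives each worker the best firm paired with her in $A$, or $\emptyset$ if there is none. The set of pairs \emph{available} at $\mu$ is
\[
X(\mu)=\{(f,w)\in E: fR(w)\mu(w)\}.
\]
It shrinks as $\mu$ rises under $\geW$. We often use the standard fact that
\begin{equation}\label{stable}
\mu\text{ is stable if and only if }\mu=\Ch_\F(X(\mu)).
\end{equation}
Indeed, the equality implies stability by consistency. Conversely, let $\mu$ be stable. By substitutability a worker in $\Ch_f(X(\mu)_f)\setminus\mu(f)$ would block with $f$. So $\Ch_f(X(\mu)_f)\subseteq\mu(f)$, and consistency gives $\Ch_f(X(\mu)_f)=\Ch_f(\mu(f))=\mu(f)$.

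\medskip

We quote two combinatorial results. Write $\binom{p}{\le d}=\sum_{i=0}^d\binom pi$, and recall that $\binom p{\le d}\le(ep/d)^d$ for $1\le d\le p$. Consider a class of functions with values in $\{0,1\}$, which may be undefined at some points. The class \emph{shatters} a set $A$ if every function $A\to\{0,1\}$ is the restriction of one of its members. The first result is due to Sauer (1972) and Shelah (1972).

\begin{theorem}\label{sauer}
A class of total functions on at most $p$ points that shatters no set of more than $d$ points has at most $\binom p{\le d}$ members.
\end{theorem}

A \emph{biclique} is a complete bipartite graph. Let $\chi(n)$ be the largest chromatic number of a graph whose edges can be partitioned into at most $n$ bicliques. The second result is due to Pabbaraju (2026).\footnote{Theorem 3 of that paper is phrased for an infinite family of graphs. The form stated here follows from its Theorems 1 and 2. For every large $t$, these give a Boolean matrix whose ones are partitioned into $m=2^{O(t)}$ rectangles and whose zeros require $s=2^{\Omega(t^2)}$ rectangles to be covered. By Cheung et al.\ (2023, Section 3.3), such a matrix yields $\chi(m^2)\ge\sqrt s$. Since $\chi$ is nondecreasing and $\chi(1)=2$, the bound holds for all $n$.}

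\begin{theorem}\label{ass}
There is a constant $c_0>0$ such that $\log\chi(n)\ge c_0\log^2n$ for all $n\ge1$.
\end{theorem}

\section{Firm quasi-stable matchings and pending offers}

In this section we describe the restabilization process. We then show that the defect limits how many offers can be pending at the same time once the firm-optimal stable matching has been reached.

\begin{definition}
A matching $\mu$ is \textbf{firm quasi-stable} if $\mu\subseteq\Ch_\F(X(\mu))$. The set of these matchings is denoted by $\FQS(M)$.
\end{definition}

Under substitutability this is the usual notion: $\mu$ is individually rational, and no firm dismisses an employee when it may also hire workers who prefer it to their current match.

A market $M'$ \emph{leads to} $M$ if $M$ is obtained from $M'$ by removing workers and adding firms, with the preferences among the common agents unchanged. A stable matching $\mu'$ of $M'$ \emph{induces} the matching $\mu$ of $M$ in which all remaining workers keep their matches. This matching is firm quasi-stable, as in Cantala (2004). Indeed, new firms employ nobody, and the set of workers available to an old firm has only lost the retirees, so substitutability applies.

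\medskip

\noindent\textbf{The Set Offering Algorithm.} The input is $\mu\in\FQS(M)$. Each firm $f$ starts with the list $Z_f=\W$, and the following round is repeated.
\begin{itemize}
\item[(1)] Each firm $f$ makes offers to the workers of $\Ch_f(Z_f)$ that it does not currently employ. If there are no offers, the current matching is the output $\SO(\mu)$.
\item[(2)] Each worker takes the best among her current match and her offers.
\item[(3)] A worker who declines an offer from $f$, or who leaves $f$, is deleted from $Z_f$.
\end{itemize}

The next lemma is Theorem 14 of Mill\'an (2022). We include a proof to confirm that it does not need $q$-separability.

\begin{lemma}\label{least}
Let $\mu\in\FQS(M)$. Then $\SO(\mu)$ is the least stable matching $\nu$, under $\geW$, such that $\nu\geW\mu$.
\end{lemma}

\begin{proof}
Every offer improves a worker's match or shortens a list, so the algorithm stops. Let $\mu^t$ and $Z^t_f$ be the matching and the lists after $t$ rounds. Workers never become worse off. A worker deleted from $Z_f$ prefers her match to $f$, so $X(\mu^t)_f\subseteq Z^t_f$.

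We show by induction that $\mu^t$ is firm quasi-stable and that $\nu\geW\mu^t$ for every stable $\nu\geW\mu$. Let $w\in\mu^{t+1}(f)$. Then $w\in\Ch_f(X(\mu^t)_f)$. If $w\in\mu^t(f)$, this is the induction hypothesis. Otherwise it follows by substitutability from $w\in\Ch_f(Z^t_f)$ and $w\in X(\mu^t)_f$. Since $w\in X(\mu^{t+1})_f\subseteq X(\mu^t)_f$, we obtain $w\in\Ch_f(X(\mu^{t+1})_f)$. If $fP(w)\nu(w)$, then $w\in X(\nu)_f\subseteq X(\mu^t)_f$, so $w\in\Ch_f(X(\nu)_f)=\nu(f)$, a contradiction. This completes the induction.

When the algorithm stops, $\Ch_f(Z^t_f)\subseteq\mu^t(f)\subseteq X(\mu^t)_f\subseteq Z^t_f$. Consistency gives $\Ch_f(X(\mu^t)_f)\subseteq\mu^t(f)$. By firm quasi-stability and (\ref{stable}), $\mu^t$ is stable.
\end{proof}

To compare different inputs, we record offers and refusals separately. A \emph{state} is a pair $x=(O,D)$ of subsets of $E$. The elements of $O=O(x)$ are its \emph{offers} and those of $D$ are its \emph{refusals}. We regard $x$ as a subset of the disjoint union $\Omega$ of two copies of $E$. Define
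\[
\Phi(O,D)=\bigl(D\cup\Ch_\F(E\setminus D),\ O\setminus\Ch_\W(O)\bigr).
\]
The operator $\Phi$ is monotone under inclusion. For the first coordinate this follows from substitutability. For the second, an offer that is not a worker's best remains so when more offers arrive.

A state is \emph{rising} if $x\subseteq\Phi(x)$, and the elements of $\Phi(x)\setminus x$ are then \emph{pending} at $x$. By monotonicity, unions of rising states are rising. Also, the iterates $x,\Phi(x),\Phi^2(x),\dots$ of a rising state are rising, and they increase to the least fixed point containing $x$, which we denote by $x^*$. Let $x_0=(O_0,D_0)=\emptyset^*$ be the least fixed point of $\Phi$. A state is \emph{admissible} if it is rising and contains $x_0$. Unions and iterates of admissible states are admissible.

For $\mu\in\FQS(M)$, put
\begin{align*}
D_\mu&=\{(f,w)\in E:\mu(w)P(w)f\text{ and }\mu(f)\ne\emptyset\},\\
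x_\mu&=(\mu\cup D_\mu,\,D_\mu)\cup x_0 .
\end{align*}
The following lemma recovers the output of the algorithm from this state.

\begin{lemma}\label{states}
Let $\mu\in\FQS(M)$. Then $x_\mu$ is admissible, and if $x_\mu^*=(O,D)$, then $\SO(\mu)=\Ch_\W(O)=O\setminus D$. Moreover, $\Ch_\W(O_0)=\mu_\F$.
\end{lemma}

\begin{proof}
We have $\Ch_\W(\mu\cup D_\mu)=\mu$. If $\mu(f)\neq\emptyset$, then $(E\setminus D_\mu)_f=X(\mu)_f$, and so $\mu\subseteq\Ch_\F(E\setminus D_\mu)$. Hence $(\mu\cup D_\mu,D_\mu)$ is rising, and $x_\mu$ is admissible.

Let $\lambda=\Ch_\W(O)$. Since $(O,D)$ is a fixed point, $\lambda=O\setminus D=\Ch_\F(E\setminus D)$. Every $(f,w)\in D$ satisfies $\lambda(w)P(w)f$, so $\lambda\subseteq X(\lambda)\subseteq E\setminus D$. By consistency and (\ref{stable}), $\lambda$ is stable. Also $\lambda\geW\mu$, because $\mu\subseteq O$.

Let $\nu\geW\mu$ be stable. By (\ref{stable}), the state $y=(\nu\cup(E\setminus X(\nu)),\,E\setminus X(\nu))$ is a fixed point, and $\Ch_\W(O(y))=\nu$. It contains $x_0$ and $(\mu\cup D_\mu,D_\mu)$, and therefore it contains $x^*_\mu$. So $\nu\geW\lambda$, and Lemma \ref{least} gives $\lambda=\SO(\mu)$. The last claim is the case of the empty matching.
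\end{proof}

The next lemma is the key to the bounds in terms of the defect. Its first part is the usual count behind the rural hospitals theorem. The other parts apply that count to the union of states taken from different runs.

\begin{lemma}\label{key}
Let $A\subseteq\Omega$.
\begin{enumerate}
\item At most $\delta(M)$ elements are pending at an admissible state.
\item If every $a\in A$ is pending at some admissible state disjoint from $A$, then $|A|\le\delta(M)$.
\item If for every $a\in A$ there is an admissible state $x$ with $a\notin x$ and $x^*\cap A=\{a\}$, then $|A|\le\delta(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every state $x=(O,D)$,
\[
|\Phi(x)|-|x|=|\Ch_\F(E\setminus D)|-|\Ch_\W(O)|,
\]
and this number is zero at $x_0$. If $x\supseteq x_0$, then $|\Ch_\W(O)|\ge|\Ch_\W(O_0)|$ and, by the definition of the defect, $|\Ch_\F(E\setminus D)|\le|\Ch_\F(E\setminus D_0)|+\delta(M)$. This proves part 1.

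For part 2, choose one such state for each $a\in A$ and let $y$ be their union. Then $y$ is admissible and disjoint from $A$, and $A\subseteq\Phi(y)$ by monotonicity. Now apply part 1.

For part 3, take the last iterate of $x$ that does not contain $a$. It lies in $x^*$, so it is disjoint from $A$, and $a$ is pending at it. Now apply part 2.
\end{proof}

\section{Restabilization in markets with a bounded defect}

We now define the two relaxations of formula (\ref{formula}) and bound them from above.

\begin{definition}
A set $\mathcal N$ of matchings is a \textbf{reference list} for $M$ if for every $\mu\in\FQS(M)$ there is $\nu\in\mathcal N$ with $\SO(\mu)=\mu\join\nu$. The least size of a reference list is $\kappa(M)$.
\end{definition}

\begin{definition}
Let $Q\subseteq\FQS(M)$. A \textbf{public signal} for $Q$ is a function $s$ on $Q$ such that, for all $\mu_1,\mu_2\in Q$ and $w\in\W$,
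\[
s(\mu_1)=s(\mu_2)\text{ and }\mu_1(w)=\mu_2(w)\ \Longrightarrow\ [\SO(\mu_1)](w)=[\SO(\mu_2)](w).
\]
The least number of values of a public signal for $Q$ is $\sigma(M,Q)$.
\end{definition}

Announcing a suitable reference matching is a public signal, so
\[
\sigma(M,Q)\le\kappa(M)\quad\text{for every }Q\subseteq\FQS(M).
\]
We prove upper bounds for $\kappa$ and lower bounds for $\sigma$, so each bound applies to both. In this notation, Theorem 16 and Corollary 17 of Mill\'an (2022) give $\kappa=\sigma=1$.

The following lemma and its halving argument are due to Alon et al.\ (2021). We repeat the proof because we need the dependence on $p/d$.

\begin{lemma}\label{extend}
Let $1\le d\le p$. Let $\mathcal H$ be a class of partial $\{0,1\}$-valued functions on at most $p$ points that shatters no set of more than $d$ points. Then there are at most $2^{d\log^2(ep/d)}$ total functions such that every member of $\mathcal H$ is extended by one of them.
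\end{lemma}

\begin{proof}
For $\mathcal G\subseteq\mathcal H$, let $\mathrm{sh}(\mathcal G)$ be the number of sets that $\mathcal G$ shatters. It is at least $1$ if $\mathcal G\neq\emptyset$. For a point $a$ and a bit $\epsilon$, let $\mathcal G_{a,\epsilon}$ consist of the members with value $\epsilon$ at $a$. No set shattered by $\mathcal G_{a,\epsilon}$ contains $a$. If both $\mathcal G_{a,0}$ and $\mathcal G_{a,1}$ shatter $A$, then $\mathcal G$ shatters both $A$ and $A\cup\{a\}$. Hence
\[
\mathrm{sh}(\mathcal G)\ge\mathrm{sh}(\mathcal G_{a,0})+\mathrm{sh}(\mathcal G_{a,1}).
\]

Given $\varphi\in\mathcal H$, start with $\mathcal G=\mathcal H$ and scan the points in a fixed order. At point $a$, let $\epsilon$ maximize $\mathrm{sh}(\mathcal G_{a,\epsilon})$, with ties resolved in favor of $0$. If $\varphi(a)=1-\epsilon$, write $1-\epsilon$, mark $a$, and replace $\mathcal G$ by $\mathcal G_{a,1-\epsilon}$. Otherwise write $\epsilon$ and leave $\mathcal G$ unchanged. The function written extends $\varphi$, and it is determined by the set of marked points.

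Each mark at least halves $\mathrm{sh}(\mathcal G)$, and $\mathcal G$ always contains $\varphi$. So there are at most $t=\lfloor\log\binom p{\le d}\rfloor$ marks. We have $d\le t\le p$ and $t\le d\log(ep/d)$. The number of functions written is therefore at most $\binom p{\le t}\le(ep/t)^t\le(ep/d)^t\le2^{d\log^2(ep/d)}$.
\end{proof}

The next theorem extends formula (\ref{formula}) to every substitutable market. Its first part is the known case.

\begin{theorem}\label{upper}
Let $M$ have at most $p$ acceptable pairs.
\begin{enumerate}
\item If $\delta(M)=0$, then $\{\mu_\F\}$ is a reference list.
\item If $\delta(M)\le1$, then $\kappa(M)\le p+1$.
\item If $\delta(M)\le d$ and $1\le d\le p$, then $\log\kappa(M)\le d\log^2(ep/d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, elements of $E$ are regarded as offers. Say that $N\subseteq E$ \emph{fits} $\mu\in\FQS(M)$ if
\[
O(x^*_\mu)\setminus O(x_\mu)\subseteq N\subseteq O(x^*_\mu).
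\]
In that case $O(x_\mu^*)=(\mu\cup D_\mu)\cup O_0\cup N$, and Lemma \ref{states} gives
\[
\SO(\mu)=\mu\join\bigl(\mu_\F\join\Ch_\W(N)\bigr).
\]
It is therefore enough to find a small family of sets such that each $\mu$ is fitted by one of them.

\smallskip
\noindent Part 1. By Lemma \ref{key}(1), $x^*_\mu=x_\mu$. So the empty set fits every $\mu$.

\smallskip
\noindent Part 2. For $a\in E$, let $N_a$ consist of $a$ and of the offers that belong to every admissible state at which $a$ is pending. We claim that each $\mu$ is fitted by $\emptyset$ or by some $N_a$.

By Lemma \ref{key}(1), the iterates of $x_\mu$ grow by one element at a time. Let $a_1,\dots,a_t$ be the offers added, in order. If $t=0$, then $\emptyset$ fits $\mu$. Otherwise let $a=a_t$. Since $a$ is pending at an iterate of $x_\mu$, we have $N_a\subseteq O(x_\mu^*)$. Suppose that $a_i\notin N_a$ for some $i<t$. Then $a$ is pending at an admissible state disjoint from $\{a_i,a\}$. The same is true of $a_i$, because it was added before $a$. This contradicts Lemma \ref{key}(2). Hence $N_a$ fits $\mu$.

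\smallskip
\noindent Part 3. Let $\varphi_\mu$ be the partial function on $E$ that equals $1$ on $O(x^*_\mu)\setminus O(x_\mu)$, equals $0$ outside $O(x_\mu^*)$, and is undefined on $O(x_\mu)$. The sets that fit $\mu$ are those whose indicator functions extend $\varphi_\mu$. Suppose that the functions $\varphi_\mu$ shatter $A$. For each $a\in A$, some $\varphi_\mu$ equals $1$ at $a$ and $0$ on the rest of $A$. This means that $a\notin x_\mu$ and $x_\mu^*\cap A=\{a\}$. So $|A|\le d$ by Lemma \ref{key}(3), and Lemma \ref{extend} completes the proof.
\end{proof}

We close the section by showing that a superpolynomial lower bound requires the firms with positive defect to employ an unbounded number of workers.

\begin{theorem}\label{small}
Let $M$ have at most $p$ acceptable pairs. If the firms with positive defect together employ at most $q$ workers in each stable matching, then $\kappa(M)\le\binom p{\le q}$.
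\end{theorem}

\begin{proof}
Let $\F^+$ be the set of those firms. At most $\binom p{\le q}$ profiles of workforces $Y=(Y_f)_{f\in\F^+}$ occur in stable matchings. For each of them, let $M_Y$ be the market in which the choice of every $f\in\F^+$ is replaced by $S\mapsto S\cap K_f$, where $K_f=\{w:w\in\Ch_f(Y_f\cup\{w\})\}$. This market has defect zero. A matching with workforces $Y$ is stable in $M_Y$ if and only if it is stable in $M$. Let $\nu_Y$ be the firm-optimal stable matching of $M_Y$.

Let $\mu\in\FQS(M)$, and suppose that $\nu=\SO(\mu)$ has workforces $Y$. For $f\in\F^+$ we have $Y_f\subseteq X(\mu)_f$, so substitutability gives $\mu(f)\subseteq K_f$. Thus $\mu\in\FQS(M_Y)$. By Theorem \ref{upper}(1) and Lemma \ref{least}, $\lambda=\mu\join\nu_Y$ is stable in $M_Y$ and $\nu\geW\lambda$.

Applying (\ref{stable}) in $M_Y$, we get $|\nu(f)|\le|\lambda(f)|$ for every firm, and $\nu(f)\subseteq\lambda(f)$ for $f\in\F^+$. Every worker employed at $\lambda$ is employed at $\nu$, so all these inequalities are equalities. Hence $\lambda$ has workforces $Y$ and is stable in $M$. By Lemma \ref{least}, $\lambda=\nu$. So the matchings $\nu_Y$ form a reference list.
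\end{proof}

\section{Lower bounds after a single retirement}

In this section we show that Theorem \ref{upper} has the right order. Our markets have one large firm. Each of its positions has a senior and a junior candidate, and the firm is sometimes willing to hire both candidates for a few positions.

We first describe its preferences. Let $U$ and $V$ be disjoint sets of \emph{seniors} and \emph{juniors}. Let $\Gamma:2^U\to2^V$ be \emph{decreasing}, meaning that $T'\subseteq T$ implies $\Gamma(T')\supseteq\Gamma(T)$. A \emph{two-tier firm with rule $\Gamma$} chooses
\begin{equation}\label{twotier}
\Ch_f(S)=(S\cap U)\cup\bigl(S\cap\Gamma(S\cap U)\bigr).
\end{equation}
This choice is substitutable because $\Gamma$ is decreasing. It comes from a strict preference: rank the sets $Y\subseteq U\cup\Gamma(Y\cap U)$ first by $|Y\cap U|$ and then by $|Y|$, with larger values preferred and ties broken arbitrarily, and rank all other sets below $\emptyset$.

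All our examples are built from \emph{blocks}. Block $j$ consists of a senior $u_j$ and a junior $v_j$ of the two-tier firm $f$, and a firm $g_j$ with a single position. Their acceptable partners, in decreasing order, are
\[
P(u_j):\ g_j,\,f;\qquad P(v_j):\ f,\,g_j;\qquad P(g_j):\ \{v_j\},\,\{u_j\}.
\]
For a set $B$ of blocks, define
\[
\mu_B=\{(f,u_j),(g_j,v_j):j\in B\}\cup\{(g_j,u_j),(f,v_j):j\notin B\}.
\]
Removing blocks from $B$ raises $\mu_B$ under $\geW$. At $\mu_B$, each $g_j$ employs its best available worker. The workers of the blocks who are available to $f$ are all the juniors and the seniors $u_j$ with $j\in B$.

The positions that may be filled twice are specified as follows.

\begin{definition}
A \textbf{$d$-selector} on a finite set $I$ assigns to each $B\subseteq I$ a set $h(B)\subseteq B$ with $|h(B)|\le d$, so that $h(B)\cap B'\subseteq h(B')$ whenever $B'\subseteq B$. A pair $(L,K)$ of disjoint subsets of $I$ is \textbf{peelable} if $h(L'\cup K)$ meets $L'$ for every nonempty $L'\subseteq L$. Two pairs $(L_1,K_1)$ and $(L_2,K_2)$ \textbf{conflict} if $L_1$ meets $K_2$ or $L_2$ meets $K_1$.
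\end{definition}

Given a $d$-selector $h$ on $I$, we construct a market $M'_h$. It has two blocks, $i$ and $i'$, for every $i\in I$. It has one more senior $z$, for whom only $f$ is acceptable. For $T\subseteq U$ put $I(T)=\{i\in I:u_i\in T\}$. The rule of $f$ is
\begin{equation}\label{rule}
\Gamma(T)=\{v_j:u_j\notin T\}\cup\{v_i: i\in h(I(T)),\ u_{i'}\notin T,\ z\notin T\}.
\end{equation}
This rule is decreasing. Indeed, let $T'\subseteq T$, and let $v_i$ belong to the second set for $T$. Either $u_i\notin T'$, or $i\in h(I(T))\cap I(T')\subseteq h(I(T'))$. In both cases $v_i\in\Gamma(T')$.

Let $M_h$ be the market obtained when $z$ retires, and let $Q_h$ be the set of matchings induced in $M_h$ by the stable matchings of $M'_h$.

\begin{lemma}\label{market}
The markets $M_h'$ and $M_h$ have defect at most $d$ and at most $8|I|+1$ acceptable pairs. The peelable pairs of $h$ can be colored with $\sigma(M_h,Q_h)$ colors so that conflicting pairs receive different colors.
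\end{lemma}

\begin{proof}
There are $2|I|$ blocks with four acceptable pairs each, and $M'_h$ also has the pair $(f,z)$. Let $\beta(S)$ count how many of the sets $\{z\}$ and $\{u_j,v_j\}$ are met by $S$. By (\ref{twotier}) and (\ref{rule}), $f$ hires at least one worker from each set that is met. It hires two only from blocks in $h(I(S\cap U))$. So $\beta(S)\le|\Ch_f(S)|\le\beta(S)+d$. Since $\beta$ is increasing, $\delta_f\le d$. The other firms have defect zero.

While $z$ is available, the second set in (\ref{rule}) is empty. By (\ref{stable}), the matching $\mu_B\cup\{(f,z)\}$ is therefore stable in $M'_h$ for every $B$. Hence every $\mu_B$ belongs to $Q_h$.

For a peelable pair $(L,K)$, let
\[
B=B(L,K)=L\cup K\cup\{i':i\in I\setminus L\}.
\]
We claim that in $M_h$
\begin{equation}\label{outcome}
\SO(\mu_B)=\mu_{B\setminus L}.
\end{equation}
At $\mu_{B\setminus L}$, the set $T$ of seniors available to $f$ satisfies $I(T)=K$, and $u_{i'}\in T$ for all $i\in K$. So the second set in (\ref{rule}) is again empty, and $\mu_{B\setminus L}$ is stable. By Lemma \ref{least}, $\nu=\SO(\mu_B)$ satisfies $\mu_{B\setminus L}\geW\nu\geW\mu_B$. Thus $\nu$ employs every worker and agrees with $\mu_B$ on the blocks outside $L$.

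Let $L'=\{i\in L:\nu(u_i)=f\}$. The set $T$ of seniors available to $f$ at $\nu$ satisfies $I(T)=L'\cup K$, and $u_{i'}\notin T$ for all $i\in L$. Suppose that $L'\neq\emptyset$. By peelability there is $i\in h(L'\cup K)\cap L'$, and then $v_i\in\Gamma(T)$. Juniors are always available to $f$, so (\ref{stable}) gives $\nu(v_i)=f$. Now $f$ employs both $u_i$ and $v_i$. Firm $g_i$ is empty and blocks with $u_i$, a contradiction. Hence for every $i\in L$ we have $\nu(u_i)=g_i$, and consequently $\nu(v_i)=f$. This proves (\ref{outcome}).

Take a public signal $s$ for $Q_h$, and give $(L,K)$ the color $s(\mu_{B(L,K)})$. Suppose that $i\in L_1\cap K_2$. Worker $u_i$ starts at $f$ in both of the corresponding matchings. By (\ref{outcome}), she ends at $g_i$ in the first case and at $f$ in the second. So the two colors differ.
\end{proof}

The next lemma shows that two doubly filled positions suffice to encode any biclique partition.

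\begin{lemma}\label{selector}
Let the edges of a graph $G$ be partitioned into at most $n$ bicliques. Then there are a $2$-selector on $\{1,\dots,n\}$ and peelable pairs $(L_a,K_a)$, one for each vertex $a$, such that two vertices are adjacent if and only if their pairs conflict.
\end{lemma}

\begin{proof}
Number the bicliques, and call one side of each of them left and the other right. Let $L_a$ be the set of bicliques that have $a$ on the left, and let $K_a$ be the set of those that have $a$ on the right. These sets are disjoint, and conflict is the same as adjacency.

Say that $i$ \emph{leads} a set $\Delta$ if there is a vertex $a$ such that $\Delta\subseteq L_a\cup K_a$ and $i$ is the least element of $\Delta\cap L_a$. Define
\[
h(B)=\{i\in B: i\text{ leads every three-element set }\Delta\text{ with }i\in\Delta\subseteq B\}.
\]
Shrinking $B$ removes conditions, so $h(B)\cap B'\subseteq h(B')$ for $B'\subseteq B$. If $\emptyset\ne L'\subseteq L_a$, then $\min L'\in h(L'\cup K_a)$, because the vertex $a$ serves for every $\Delta$. So each $(L_a,K_a)$ is peelable.

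It remains to prove that $|h(B)|\le2$. Suppose that $i<j<l$ all belong to $h(B)$. Each of them leads $\{i,j,l\}$; let $a$, $b$, $c$ be the respective vertices. Then
\[
i\in L_a,\quad j\in L_a\cup K_a;\qquad i\in K_b,\quad j\in L_b;\qquad i,j\in K_c .
\]
If $j\in L_a$, the edge $ac$ lies in both bicliques $i$ and $j$. If $j\in K_a$, the edge $ab$ lies in both. Either case contradicts the assumption that the bicliques partition the edges.
\end{proof}

This selector is specified by a table of $O(n^3)$ bits. The resulting firm therefore has a description of polynomial size, from which its choices can be computed in polynomial time.

We can now prove the main result.

\begin{theorem}\label{lower}
There is a constant $c_1>0$ with the following property. For all integers $p\ge9$ and $1\le d\le p$, there are a market $M'$ and a market $M$, obtained from it by the retirement of one worker, such that:
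\begin{enumerate}
\item Both markets have substitutable preferences, at most $p$ acceptable pairs and defect at most $d$, and all their firms but one have a single position.
\item The set $Q$ of matchings induced in $M$ by the stable matchings of $M'$ satisfies $\sigma(M,Q)\ge p/8$ if $d=1$, and
\[
\log\sigma(M,Q)\ge c_1\,d\log^2(ep/d)\quad\text{if }d\ge2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\lfloor(p-1)/8\rfloor$, so that $m\geq 1$, $m\ge p/16$ and $m+1\ge p/8$. We take $M'=M'_h$ and $M=M_h$ for a $d$-selector $h$ on at most $m$ elements. Part 1 then follows from the construction and Lemma \ref{market}.

\smallskip
\noindent Case 1: $d=1$. Let $I=\{1,\dots,m\}$, and let $h(B)=\{\min B\}$ for $B\neq\emptyset$. The pairs $(\{1,\dots,j\},\{j+1,\dots,m\})$ with $0\le j\le m$ are peelable, and any two of them conflict. Lemma \ref{market} gives $\sigma(M,Q)\ge m+1$.

\smallskip
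\noindent Case 2: $d\ge2$. Put $k=\min\{\lfloor d/2\rfloor,m\}$ and $n=\lfloor m/k\rfloor\geq1$. Then
\begin{equation}\label{parameters}
k\ge\frac d{16},\qquad n\ge\frac m{2k}\ge\frac p{16d}.
\end{equation}
Take a graph $G$ with chromatic number $\chi(n)$ whose edges are partitioned into at most $n$ bicliques, and apply Lemma \ref{selector}. Vertices with the same pair $(L_a,K_a)$ are nonadjacent and have the same neighbors. Keeping one vertex for each pair preserves the chromatic number, so we may assume that $G$ has at most $3^n$ vertices.

For a nonempty set $H$ of vertices, let $\alpha(H)$ be the largest size of an independent subset of $H$. Fix $H$ so that $\rho=|H|/\alpha(H)$ is as large as possible. Since $G$ has an edge, $\rho\ge2$. Color $G$ by repeatedly removing a largest independent set. After $t$ steps at most $3^ne^{-t/\rho}$ vertices remain, so $\chi(n)\le\rho n\ln3+1\le3n\rho$. Thus
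\begin{equation}\label{rho}
\rho\ge\max\Bigl\{2,\frac{\chi(n)}{3n}\Bigr\}.
\end{equation}

Let $I$ consist of $k$ disjoint copies of $\{1,\dots,n\}$. Let $h$ apply the selector of Lemma \ref{selector} in each copy and take the union of the results. This is a $d$-selector on $kn\le m$ elements. To each tuple $(a_1,\dots,a_k)\in H^k$, associate the pair that coincides with $(L_{a_t},K_{a_t})$ in copy $t$, for every $t$. These pairs are peelable. Two of them conflict whenever the tuples have adjacent vertices in some coordinate.

Consider the coloring of the tuples given by Lemma \ref{market}. In every coordinate, the vertices used by one color class form an independent set. So a class has at most $\alpha(H)^k$ tuples, and
\begin{equation}\label{power}
\sigma(M,Q)\ge\frac{|H|^k}{\alpha(H)^k}=\rho^k .
\end{equation}

By (\ref{rho}) and Theorem \ref{ass}, $\log\rho\ge\max\{1,\,c_0\log^2n-\log(3n)\}$. This is at least $c_2\log^2(16en)$ for all $n\geq1$ and some absolute constant $c_2>0$. By (\ref{parameters}) and (\ref{power}), $\log\sigma(M,Q)\ge(c_2/16)\,d\log^2(ep/d)$.
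\end{proof}

Theorem \ref{ass} is used only in the last paragraph of the proof. With the earlier graphs of Balodis et al.\ (2021), inequalities (\ref{rho}) and (\ref{power}) already give $(\log p)^{2-o(1)}$ bits for $d=2$ and infinitely many $p$.

\medskip

The reference matching in (\ref{formula}) is stable. The following example shows that this feature cannot be kept in Theorem \ref{upper}: with stable reference matchings, a defect of one can require exponentially many.

\begin{example}\label{stablelist}
{\rm Take $2n$ blocks, a further senior $z$ and a further junior $v_0$. Only $f$ is acceptable to $z$ and $v_0$. Let $\Gamma(T)$ consist of the juniors $v_j$, $1\le j\le 2n$, with $u_j\notin T$, together with $v_0$ if $z\notin T$ and $|T|\le n$. This rule is decreasing. As in Lemma \ref{market}, the defect is at most one, and every $\mu_B$ is induced by a stable matching when $z$ retires.

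Let $|B|=n$. In the new market $\mu_B\cup\{(f,v_0)\}$ is stable and $\mu_B$ is not, so $\SO(\mu_B)=\mu_B\cup\{(f,v_0)\}$. Suppose that this equals $\mu_B\join\nu$ with $\nu$ stable. Then $\nu(v_0)=f$, so at most $n$ seniors are available to $f$ at $\nu$. Since $\SO(\mu_B)\geW\nu$, these include every $u_j$ with $j\in B$. Hence $\nu$ determines $B$, and a reference list of stable matchings has at least $\binom{2n}n$ members.}
\end{example}

\section{The original stable matching and the outcome of the new firms}

Throughout this section $M'$ leads to $M$, and $r$ is the number of acceptable pairs of $M$ that contain a new firm. An \emph{outcome of the new firms} is the list of their workforces in $\SO(\mu)$, where $\mu$ is induced by some stable matching of $M'$. Under $q$-separability there is only one outcome (Mill\'an 2022, Lemma 20). The next theorem bounds their number in general, and the bound does not depend on the size of the original market.

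\begin{theorem}\label{newupper}
If $\delta(M)\le d$, then the new firms have at most $\binom{2r}{\le d}$ outcomes.
\end{theorem}

\begin{proof}
Let $\Omega'$ be the set of offers and refusals that involve a new firm and do not belong to $x_0$. Then $|\Omega'|\le2r$. If $\mu$ is induced by a stable matching of $M'$, the new firms are empty at $\mu$, so $x_\mu\cap\Omega'=\emptyset$ by the definition of $D_\mu$.

Suppose that the indicator functions of the sets $x_\mu^*\cap\Omega'$ shatter $A\subseteq\Omega'$. For each $a\in A$ there is then an induced $\mu$ with $x_\mu^*\cap A=\{a\}$, and $a\notin x_\mu$. Lemma \ref{key}(3) gives $|A|\le d$. By Theorem \ref{sauer}, there are at most $\binom{2r}{\le d}$ different sets $x^*_\mu\cap\Omega'$. Each of them, together with $x_0$, determines the offers and refusals in $x_\mu^*$ that involve new firms. By Lemma \ref{states}, it determines their workforces.
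\end{proof}

The functions in this proof are total, which is why the second logarithm of Theorem \ref{upper}(3) does not appear. We conclude by showing that the exponent $d$ cannot be lowered.

\begin{theorem}\label{newlower}
For all integers $d,n\ge1$ there are markets $M'$ and $M$ with defect at most $d$, where $M$ is obtained from $M'$ by the entry of $d$ firms with a single position each, such that $r=dn$ and the new firms have at least $n^d$ outcomes.
\end{theorem}

\begin{proof}
It is enough to treat $d=1$ and then take $d$ disjoint copies. Let $M'$ consist of a two-tier firm $f$ and the blocks $i$ and $i'$ for $1\le i\le n$. Its rule is given by
\begin{align*}
v_{i'}\in\Gamma(T)&\iff u_{i'}\notin T,\\
v_i\in\Gamma(T)&\iff u_i\notin T\text{ and }\{u_{i'},u_{i+1},\dots,u_n\}\not\subseteq T .
\end{align*}
This rule is decreasing. Given $S$, firm $f$ hires exactly one worker from each block that $S$ meets, with at most one exception: it may hire nobody from block $i$, where $i$ is the largest index in $\{1,\dots,n\}$ with $u_i\notin S$. So $\delta_f\le1$.

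In $M$ a firm $\hat f$ enters, with $P(\hat f):\{v_1\},\dots,\{v_n\}$. For $1\le i\le n$, worker $v_i$ ranks $\hat f$ between $f$ and $g_i$. Thus $r=n$.

Fix $t\in\{1,\dots,n\}$ and let $B=\{1,\dots,n\}\cup\{t'\}$. By (\ref{stable}), $\mu_B$ is stable in $M'$. We show that $\nu=\SO(\mu_B)$ assigns $v_t$ to $\hat f$.

Obtain $\lambda$ from $\mu_B$ by moving $u_i$ to $g_i$ for $i\le t$, moving $v_i$ to $f$ for $i<t$, and moving $v_t$ to $\hat f$. Then $\lambda\geW\mu_B$. At $\lambda$, the set of seniors available to $f$ is $T=\{u_{t'},u_{t+1},\dots,u_n\}$, and
\[
\Gamma(T)=\{v_i:i<t\}\cup\{v_{i'}:i\ne t\}.
\]
So $f$ employs its choice from the available workers. Every other firm employs its best available worker. Hence $\lambda$ is stable, and $\lambda\geW\nu$ by Lemma \ref{least}.

It follows that $v_t$ is available to $\hat f$ at $\nu$, so $\nu(\hat f)=\{v_i\}$ for some $i\le t$. Suppose that $i<t$. Since $g_i$ does not employ $v_i$, stability forces $\nu(u_i)=g_i$. Since $\nu\geW\mu_B$ and $i'\notin B$, we also have $\nu(u_{i'})=g_{i'}$. Neither $u_i$ nor $u_{i'}$ is available to $f$, so $f$ chooses $v_i$. By (\ref{stable}) this gives $\nu(v_i)=f$, a contradiction. Therefore $\nu(\hat f)=\{v_t\}$, and the $n$ values of $t$ give $n$ different outcomes.
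\end{proof}

\bigskip

\noindent{\Large\textbf{References}}

\bigskip

\noindent Adachi H. (2000). On a characterization of stable matchings. Econ. Letters 68, 43--49.
\medskip

\noindent Alkan A. (2002). A class of multipartner matching markets with a strong lattice structure. Econ. Theory 19, 737--746.
\medskip

\noindent Alon N., Hanneke S., Holzman R., Moran S. (2021). A theory of PAC learnability of partial concept classes. Proc. 62nd IEEE Symposium on Foundations of Computer Science.
\medskip

\noindent Balodis K., Ben-David S., G\"o\"os M., Jain S., Kothari R. (2021). Unambiguous DNFs and Alon--Saks--Seymour. Proc. 62nd IEEE Symposium on Foundations of Computer Science.
\medskip

\noindent Blum Y., Roth A.E., Rothblum U.G. (1997). Vacancy chains and equilibration in senior-level labor markets. J. Econ. Theory 76, 362--411.
\medskip

\noindent Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022). The lattice of worker-quasi-stable matchings. Games Econ. Behav. 135, 188--200.
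\medskip

\noindent Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2024). The lattice of envy-free many-to-many matchings with contracts. Theory and Decision 96. arXiv:2206.10758.
\medskip

\noindent Cantala D. (2004). Restabilizing matching markets at senior level. Games Econ. Behav. 48, 1--17.
\medskip

\noindent Cantala D. (2011). Agreement toward stability in matching markets. Rev. Econ. Design 15, 293--316.
\medskip

\noindent Cheung T.-M., Hatami H., Hatami P., Hosseini K. (2023). Online learning and disambiguations of partial concept classes. arXiv:2303.17578.
\medskip

\noindent En C., Faenza Y. (2025). All finite lattices are stable matching lattices. arXiv:2504.17916.
\medskip

\noindent Fleiner T. (2003). A fixed-point approach to stable matchings and some applications. Math. Operations Res. 28, 103--126.
\medskip

\noindent G\"o\"os M. (2015). Lower bounds for clique vs.\ independent set. Proc. 56th IEEE Symposium on Foundations of Computer Science.
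\medskip

\noindent Hatfield J.W., Milgrom P.R. (2005). Matching with contracts. Amer. Econ. Rev. 95, 913--935.
\medskip

\noindent Huang H., Sudakov B. (2012). A counterexample to the Alon--Saks--Seymour conjecture and related problems. Combinatorica 32, 205--219.
\medskip

\noindent Kelso A.S., Crawford V.P. (1982). Job matching, coalition formation, and gross substitutes. Econometrica 50, 1483--1504.
\medskip

\noindent Mill\'an B. (2022). The outcome of the restabilization process in matching markets. arXiv:2202.12452.
\medskip

\noindent Pabbaraju C. (2026). Optimal unambiguous DNFs and Alon--Saks--Seymour. arXiv:2608.02533.
\medskip

\noindent Roth A.E. (1984). Stability and polarization of interests in job matching. Econometrica 52, 47--57.
\medskip

\noindent Sauer N. (1972). On the density of families of sets. J. Combin. Theory Ser. A 13, 145--147.
\medskip

\noindent Shelah S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. Pacific J. Math. 41, 247--261.
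\medskip

\noindent Wu Q., Roth A.E. (2018). The lattice of envy-free matchings. Games Econ. Behav. 109, 201--211.
\medskip

\noindent Yang Y.-Y. (2023). Firm-quasi-stability and re-equilibration in matching markets with contracts. arXiv:2305.17948.

\end{document}
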